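# Comparing Peak and $\mathcal L_2$ Gains of Additively Disturbed Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a robust barrier function reveals about the $\mathcal L_2$-gain of a nonlinear system, and what a storage function reveals about the tolerable input amplitude. For Lipschitz dynamics, a continuous piecewise affine barrier function that tolerates disturbances in every direction is shown to extend a local gain bound to its whole invariant set. The new bound is explicit in the barrier's margin and the total diameter of its simplexes. The general comparison is then made for $\dot x=f(x)+w$ on $\mathbb R^n$, with $f$ globally $L$-Lipschitz and $f(0)=0$. Let $\gamma_p$ be the $\mathcal L_p$-gain from $w$ to $x$, and let $\gamma_\infty$ be the asymptotic peak gain. For all $p,q\in[1,\infty]$,
$$\gamma_p\le C_{p,q}\,\gamma_q\,(162L\gamma_q)^{\min\{n,q\}\,|1/p-1/q|}.$$
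The exponent cannot be lowered in any dimension $n\ge2$, even for smooth $f$.

**Highlights**

- A barrier function with a positive margin in all directions, together with a local gain bound, bounds the gain on its invariant set without further optimization.
- For Lipschitz systems with an additive disturbance and full state output, any one $\mathcal L_p$-gain bounds all the others, with an optimal exponent for $n\ge2$.
- In that class, with $n$ and $L$ fixed, $\gamma_2=O(\gamma_\infty^{1+n/2})$ and $\gamma_\infty=O(\gamma_2^2)$.

## 1. Introduction

A disturbance can be measured by its energy or by its amplitude. Storage functions address the first measure and barrier functions address the second. Lavaei and Bridgeman [1] analyze constrained nonlinear systems by computing one function of each kind, both continuous piecewise affine (CPA), in two independent searches. Their storage function search has since been improved and extended [2, 3]. This paper studies how far the outcome of either search determines that of the other.

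For linear systems, the two measures are close. The peak gain of a stable single-input, single-output system of order $n$ lies between its $\mathcal H_\infty$ norm and $2n+1$ times that norm; see Boyd and Doyle [4].

For nonlinear systems, the known links are mainly qualitative. Input-to-state stability is equivalent to an integral estimate with nonlinear weights [5]. It can be turned into a finite $\mathcal L_2$-gain by changing state and input coordinates [6, 7], but this does not preserve the values of the gains. Global exponential stability yields finite $\mathcal L_p$-gains under Lipschitz conditions [8, Ch. 5], and related results hold for homogeneous systems [9]. In the other direction, $\mathcal L_p$ stability implies attractivity under suitable hypotheses [10]. We know of no earlier counterpart of the Boyd–Doyle comparison for general Lipschitz dynamics.

The starting point here is a conservative feature of [1]. Its barrier test sees only the norm of the input matrix, so it certifies robustness to disturbances in every direction of the state space. This extra robustness is enough to control energy. The contributions are:

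- Converting a CPA barrier function with such a margin, and a local gain bound, into a gain bound on the barrier's invariant set (Theorem 1).
- Converting a storage function for an additive disturbance and full state output into an amplitude bound (Theorem 2).
- Comparing every pair of $\mathcal L_p$-gains of a globally Lipschitz system with that input and output (Theorem 3).
- Showing that the exponents in these results are optimal for $n\ge2$ (Theorem 4 and Section 5.3).

## 2. Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$, induced norms are $\|\cdot\|$, and $B_r$ is the closed ball of radius $r$ about the origin. The first basis vector is $e_1$, and $\mathrm e$ is Euler's number. The $\mathcal L_p$ norm of a signal and the $\ell_p$ norm of a sequence are both written $\|\cdot\|_p$. The norm of a sequence over an index set $I$ is $\|\cdot\|_{p,I}$. We set $1/\infty=0$.

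Throughout, $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $f(0)=0$. A Lipschitz field given on a compact set can be extended with the same constant, by Kirszbraun's theorem. We consider the system of [1],
$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{1}$$
and the additively disturbed system
$$\dot x=f(x)+w.\tag{2}$$

**Definition 1 (Gain on a set).** System (1) has gain at most $\gamma$ on $\Omega$, with bias $\beta$, if
$$\int|y|^2dt\le\gamma^2\int|u|^2dt+\beta$$
along every trajectory segment contained in $\Omega$.

This is what a Hamilton–Jacobi inequality on a compact set certifies. Our $\gamma$ is the $\sqrt\gamma$ of [1].

**Definition 2 (Barrier function with a margin).** Let $W$ be CPA on a finite triangulation of $\hat\Omega$, with gradient $\nabla W_\sigma$ on the simplex $\sigma$. Fix $c_0<c_1$, put $\mathcal A_0=\{W\le c_0\}$ and $\mathcal A=\{W\le c_1\}$, and suppose that $\mathcal A$ lies in the interior of $\hat\Omega$. Let $\mathcal S$ be the set of simplexes that meet $\mathcal A\setminus\mathcal A_0$. Then $W$ has *margin* $\eta>0$ if
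$$\nabla W_\sigma^\intercal f(x)+\eta|\nabla W_\sigma|<0\qquad\forall\sigma\in\mathcal S,\ \forall x\in\sigma.\tag{3}$$
Its *total diameter* is $\ell=\sum_{\sigma\in\mathcal S}\operatorname{diam}\sigma$.

The test in [1, Thm. 2] enforces $\nabla W_\sigma^\intercal f+\hat g_\sigma\hat u\|\nabla W_\sigma\|_1<0$ outside an inner set. Here $\hat u$ is the input bound and $\hat g_\sigma$ is the largest induced $\infty$-norm of $G$ on $\sigma$. If $\mathcal A_0$ contains that inner set, the test gives (3) with $\eta=\hat u\min_{\sigma\in\mathcal S}\hat g_\sigma$, whenever this number is positive.

**Definition 3 (Gains of (2)).** For $1\le p<\infty$, $\gamma_p$ is the least constant such that $\|x\|_p\le\gamma_p\|w\|_p$ on every interval $[0,t]$ when $x(0)=0$. The *asymptotic peak gain* $\gamma_\infty$ is the least constant such that
$$\limsup_{t\to\infty}|x(t)|\le\gamma_\infty\|w\|_\infty$$
for every initial state and every bounded $w$.

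A barrier function gives an ultimate bound for one disturbance amplitude. The gain $\gamma_\infty$ gives one for all amplitudes.

## 3. Problem Statement

Given a barrier function with margin $\eta$ and a gain bound near $\mathcal A_0$, bound the gain of (1) on $\mathcal A$. Given a storage function for (2) on a ball, find an amplitude that cannot drive the state from the origin out of that ball. More generally, find the least exponent $\kappa$ for which
$$\gamma_p\le C\gamma_q(L\gamma_q)^\kappa$$
holds for all systems (2), with $C$ depending only on $n$, $p$, and $q$.

## 4. Main Results

A barrier function limits how long a weakly disturbed trajectory can stay outside $\mathcal A_0$.

**Lemma 1.** Let $W$ have margin $\eta$ and total diameter $\ell$, and let $\mathcal A\subseteq B_r$. Every solution $z$ of (2) with $z(0)\in\mathcal A$ and $|w|\le\eta/2$ lies in $\mathcal A_0$ for all $t\ge\Theta$, where
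$$\Theta=\min\Big\{\frac{2\ell}{\eta},\ \frac1L\Big(1+\frac{8Lr}{\eta}\Big)^n\Big\}.$$

*Proof.* For almost every $t$ with $z(t)\in\sigma$, the derivative of $W(z(t))$ is $\nabla W_\sigma^\intercal\dot z(t)$. Hence (3) makes $\mathcal A$ and $\mathcal A_0$ positively invariant for $|w|\le\eta$, and $W$ strictly decreases in $\mathcal A\setminus\mathcal A_0$. It remains to bound the time at which $z$ enters $\mathcal A_0$.

When $|w|\le\eta/2$, the rate of decrease in $\sigma\in\mathcal S$ is at least $\eta|\nabla W_\sigma|/2>0$. The range of $W$ on $\sigma$ has length at most $|\nabla W_\sigma|\operatorname{diam}\sigma$, and no value is taken twice before entry. So all visits to $\sigma$ before entry last at most $2\operatorname{diam}\sigma/\eta$ in total. Summing gives the first bound.

Next, suppose that $z(t)\notin\mathcal A_0$, $t'\ge t+1/L$, and $|z(t)-z(t')|\le\eta/(4L)$. Add $\frac{s-t}{t'-t}(z(t)-z(t'))$ to $z(s)$ for $s\in[t,t']$. This changes the disturbance by at most $\eta/2$. It therefore produces a closed trajectory through $z(t)$ with $|w|\le\eta$, contradicting the decrease of $W$.

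The samples $z(k/L)$ taken before entry are thus $\eta/(4L)$-separated points of $B_r$. By comparing volumes, there are at most $(1+8Lr/\eta)^n$ of them. ∎

**Theorem 1.** In the setting of Lemma 1, let $\|G\|\le\bar g$ and $|h|\le\bar h$ on $\mathcal A$. Suppose that (1) has gain at most $\gamma_{\rm loc}$, with bias $\beta_{\rm loc}$, on the closed $\eta/(4L)$-neighborhood of $\mathcal A_0$. Then it has gain at most $\gamma$ on $\mathcal A$, with bias $\beta$, where
$$\beta=\beta_{\rm loc}+\bar h^2\Theta,\qquad \gamma^2=\gamma_{\rm loc}^2+\frac{8L\bar g^2\beta}{\eta^2}.$$

*Proof.* Take a trajectory segment in $\mathcal A$ and put $w=G(x)u$. Divide its time domain into consecutive intervals with $\int|w|^2=\eta^2/(8L)$, allowing less on the last one. There are at most $1+8L\bar g^2\eta^{-2}\int|u|^2$ intervals.

On each interval, solve $\dot v=-Lv+w$ from $v=0$. The Cauchy–Schwarz inequality gives $|v|\le\eta/(4L)$. The function $z=x-v$ starts in $\mathcal A$ and satisfies
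$$|\dot z-f(z)|=|f(x)-f(z)+Lv|\le\eta/2.$$
By Lemma 1, $x$ is within $\eta/(4L)$ of $\mathcal A_0$ after the first $\Theta$ time units of the interval. So on that interval,
$$\int|y|^2\le\bar h^2\Theta+\beta_{\rm loc}+\gamma_{\rm loc}^2\int|u|^2.$$
Summing over the intervals proves the claim. ∎

As $\eta\to0$, the leading term of $\gamma^2$ has order $\min\{\ell\eta^{-3},\eta^{-n-2}\}$. The slopes of $W$ do not appear. Like a Hamilton–Jacobi inequality, the theorem covers every input that keeps the state in $\mathcal A$, including inputs far above the certified amplitude.

The reverse conversion rests on an elementary estimate of Willems' required supply [11].

**Theorem 2.** Let $V:B_r\to[0,\infty)$ be Lipschitz with $V(0)=0$. Suppose that $\dot V\le\gamma^2|w|^2-|x|^2$ almost everywhere along the solutions of (2) in $B_r$. Then no solution with $x(0)=0$ and $|w|\le r/(4L\gamma^2)$ reaches $\partial B_r$.

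*Proof.* Constant solutions, for which $w=-f(x)$, show that $L\gamma\ge1$. The path $\mathrm e^{Lt}x$, $t\le0$, requires input energy at most $2L|x|^2$. Hence $V(x)\le2L\gamma^2|x|^2$.

Put $a=r/(4L\gamma^2)$, so that $a\le Lr/4$. While the given solution is in $B_r$, we have $\dot V\le\gamma^2a^2-V/(2L\gamma^2)$, and therefore $V\le r^2/(8L)$. Its speed there is at most $5Lr/4$.

Suppose that it reaches $\partial B_r$. Over the $4/(5L)$ time units before it first does so, the speed bound gives $\int|x|^2\ge4r^2/(15L)$. Dissipation bounds the same integral by
$$\frac{r^2}{8L}+\frac{4\gamma^2a^2}{5L}\le\frac{7r^2}{40L},$$
which is smaller. ∎

We now turn to the general comparison. Rescaling time makes $L=1$ and replaces each $\gamma_p$ by $L\gamma_p$, so the next two lemmas assume $L=1$.

Let $\varphi_t$ be the flow of $f$ and let $F=\varphi_1$. A *cycle* is a finite, cyclically indexed sequence $(x_k)$ in $\mathbb R^n$. Its *defects* are $d_k=x_{k+1}-F(x_k)$. Let $R_p$ be the least constant such that $\|x\|_p\le R_p\|d\|_p$ for all cycles.

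**Lemma 2.** (i) If $\gamma_q<\infty$, then all unforced solutions tend to zero, $\gamma_q\ge1$, and $R_q\le9\gamma_q$.

(ii) If all unforced solutions tend to zero, then $\gamma_p\le\mathrm e^2R_p+\mathrm e$.

*Proof.* (i) We first show that unforced solutions tend to zero and that periodic solutions satisfy $\|x\|_q\le\gamma_q\|w\|_q$ over a period. For $q=\infty$, both facts follow from Definition 3.

For $q<\infty$, any state can be reached from the origin along a segment. Following a periodic solution for many periods then gives the inequality. Likewise, every unforced solution lies in $\mathcal L_q$, and it tends to zero because $|\dot x|\le|x|$.

Constant solutions now give $\gamma_q\ge1$. Given a cycle, set $x(k+t)=\varphi_t(x_k)+td_k$ for $0\le t\le1$. This is a periodic solution with
$$|w(k+t)|\le2|d_k|,\qquad |x_k|\le\mathrm e\,(|x(k+t)|+|d_k|).$$
Thus $R_q\le\mathrm e(2\gamma_q+1)\le9\gamma_q$.

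(ii) Given a solution, put $x_k=x(k)$ and $a_k=\int_k^{k+1}|w|$. Then $\|a\|_p\le\|w\|_p$, and Grönwall's inequality gives
$$|d_k|\le\mathrm e\,a_k,\qquad |x(k+t)|\le\mathrm e\,(|x_k|+a_k)\quad(0\le t\le1).\tag{4}$$
Suppose that $x_0=0$ and $w$ is eventually zero. Then $(x_0,\dots,x_N)$ is a cycle whose last defect tends to zero as $N\to\infty$. Hence $\|(x_k)\|_p\le\mathrm eR_p\|w\|_p$. By (4) and causality, this settles $p<\infty$.

Let $p=\infty$ and $R_\infty<\infty$. The same estimate shows that every solution with a bounded input is bounded, since its initial state is reachable from the origin. Choose a convergent subsequence $x_{k_j}$ with $|x_{k_j}|\to\limsup|x_k|$. Regarding $(x_{k_j},\dots,x_{k_{j+1}-1})$ as a cycle changes its last defect by an amount that tends to zero. So $\limsup|x_k|\le\mathrm eR_\infty\|w\|_\infty$, and (4) applies again. ∎

The next lemma is the source of the exponent $\min\{n,q\}$. A cycle can be split by many small jumps or by a few large ones.

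**Lemma 3.** Let $\max\{1,R_q\}\le R<\infty$ and $T=(18R)^{\min\{n,q\}}$, and let $S\subseteq B_r$. The indices of any cycle can be partitioned into sets $I$ such that $m_I=\#\{k\in I:x_k\in S\}$ is at most $T$ and
$$\|x\|_{q,I}\le R\|d\|_{q,I}+\frac r4\,m_I^{1/q}.\tag{5}$$

*Proof.* Suppose first that $n\le q$. Using a maximal $r/(8R)$-separated subset, partition $S$ into at most $(1+16R)^n\le T$ cells of diameter at most $r/(4R)$.

Start with the cyclic permutation $\pi(k)=k+1$. Whenever two indices $k\ne l$ in one orbit of $\pi$ have their points in the same cell, replace $\pi$ by $(k\ l)\circ\pi$. Each step splits an orbit, so the process terminates. Let the sets $I$ be the final orbits. Each has at most one point per cell, so $m_I\le T$.

Moreover, either $\pi(k)=k+1$, or $x_{\pi(k)}$ and $x_{k+1}$ lie in the same cell. Each orbit is therefore a cycle whose defects differ from the original ones at no more than $m_I$ indices, each by at most $r/(4R)$. Applying $R_q\le R$ gives (5).

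Now suppose that $q<n$, and put $m=\lceil(8R)^q\rceil$, so that $2m-1\le T$. If the cycle visits $S$ fewer than $2m$ times, keep it whole. Otherwise, cut it into consecutive blocks that each start at a visit and contain between $m$ and $2m-1$ visits. Closing a block on itself changes one defect by at most $2r$. Since $2rR\le\frac r4m_I^{1/q}$, (5) follows. ∎

**Theorem 3.** Let $p,q\in[1,\infty]$. If system (2) has $\gamma_q<\infty$, then
$$\gamma_p\le C_{p,q}\,\gamma_q\,(162L\gamma_q)^{\min\{n,q\}\,|1/p-1/q|},$$
where $C_{p,q}$ depends only on $p$ and $q$.

*Proof.* Take $L=1$, $R=9\gamma_q$, and $T$ as in Lemma 3. By Lemma 2, it suffices to prove $R_p\le C'_{p,q}RT^{|1/p-1/q|}$. Fix a cycle. As in Marcinkiewicz interpolation, we prove an estimate at each level and integrate over the levels.

*Case $p<q$.* Apply Lemma 3 to $S=\{r/2<|x|\le r\}$. If $m_I\ge1$, the left side of (5) exceeds $\frac r2m_I^{1/q}$. Hence $m_I^{1/q}<4R\|d\|_{q,I}/r$.

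Define $\phi(s)=\min\{T,s^q\}$ for $q<\infty$, and $\phi(s)=T\mathbf 1_{s>1}$ for $q=\infty$. Since also $m_I\le T$, we have $m_I\le\sum_{k\in I}\phi(4R|d_k|/r)$. Summing over $I$ gives
$$\#\{k:r/2<|x_k|\le r\}\le\sum_k\phi(4R|d_k|/r).$$
Multiply by $pr^{p-1}$ and integrate over $r>0$. This yields the required bound,
$$(2^p-1)\|x\|_p^p\le\frac{(4R)^pT^{1-p/q}}{1-p/q}\|d\|_p^p.$$

*Case $p>q$.* Fix $a>0$ and apply Lemma 3 to $S=B_r$ with $r=2Ra$. Let $E_I$ be the $\ell_q$ norm of those defects in $I$ with $|d_k|>a$. Every other defect satisfies $|d_k|\le|x_k|/(2R)$, except possibly at the $m_I\le T$ indices with $x_k\in S$. So (5) gives
$$\|x\|_{q,I}\le RE_I+\tfrac12\|x\|_{q,I}+\tfrac32RT^{1/q}a.$$
Put $K=6RT^{1/q}$. If $I$ contains an index with $|x_k|>Ka$, the last term is at most $\frac14\|x\|_{q,I}$, and so $\|x\|_{q,I}\le4RE_I$. Summing $q$th powers over these sets $I$ gives
$$\sum_{|x_k|>Ka}|x_k|^q\le(4R)^q\sum_{|d_k|>a}|d_k|^q.$$
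For $p=\infty$, let $a$ decrease to $\|d\|_\infty$ to obtain $R_\infty\le K$. For $p<\infty$, integrate against $(p-q)a^{p-q-1}da$ to obtain
$$\|x\|_p^p\le K^{p-q}(4R)^q\|d\|_p^p.$$
In both cases, $R_p\le6RT^{1/q-1/p}$. ∎

In particular, there is an absolute constant $C$ such that
$$\gamma_2\le C\gamma_\infty(162L\gamma_\infty)^{n/2},\qquad \gamma_\infty\le CL\gamma_2^2.$$
In the linear comparison of [4], the dimension enters when the peak gain is bounded by the $\mathcal L_2$-gain. Here that direction is dimension-free, and the dimension enters the other one as an exponent.

## 5. Optimality of the Exponents

For $n=1$, all the gains coincide. Indeed, if $\gamma_q<\infty$, attractivity and constant solutions give $xf(x)\le-x^2/\gamma_q$, whence $\gamma_p\le\gamma_q$.

For $n\ge2$, we slow a stable flow near a segment and then fold that segment into a very long curve. The folding is a finite version of the von Koch construction. Such snowflake embeddings were studied by Assouad [12], and quasiconformal maps of the ambient space that realize them appear in [13]. We prove the version needed here, which includes second derivatives.

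### 5.1. Folding a Segment

**Lemma 4.** Let $n\ge2$, $1/n<\alpha\le1$, and $\varepsilon>0$. There is a constant $C$ with the following property. For any $\tau\in(0,1)$ and any compact segment $\Gamma\subset\mathbb Re_1$, put
$$\delta(z)=\min\{1,\max\{\tau,\operatorname{dist}(z,\Gamma)\}\}.$$
There is a smooth diffeomorphism $\Psi$ of $\mathbb R^n$ that fixes all points farther than $C$ from $\Gamma$, moves every point by at most $C$, and satisfies
$$\|D\Psi\|\le C\tau^{-\varepsilon}\delta^{\alpha-1},\quad \|(D\Psi)^{-1}\|\le C\tau^{-\varepsilon}\delta^{1-\alpha},\quad \|D^2\Psi\|\le C\tau^{-\varepsilon}\delta^{\alpha-2}.$$

*Proof.* For $\alpha=1$, take the identity. Let $\alpha<1$, and let $M$ be a large integer.

*One fold.* Draw a planar serpentine from vertical segments spaced $1/(2M)$ apart. Join them alternately at the top and bottom by a fixed smooth U-turn scaled by $1/M$. Choose their common height so that the unit-speed parametrization $\zeta$ satisfies
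$$\zeta(t+M)=\zeta(t)+(1,0),\qquad \zeta_1'\ge0,\qquad |\zeta(t)-(t/M,0)|\le1.$$
For an absolute constant $c\in(0,1)$, the map $E(t,y)=\zeta(t)+y\zeta'(t)^\perp$ embeds the strip $|y|\le c/M$. The singular values of its derivative lie in $[1/2,2]$.

Let $E_i$ apply $E$ to the coordinates $(z_1,z_i)$ and fix the others. Write $z=(z_1,z')$, put $m=M^{n-1}$, and define
$$\psi(z)=E_2\circ\dots\circ E_n(mz)\qquad\text{for }|z'|\le cM^{-n}.$$
This is an embedding that commutes with translation by $e_1$. The singular values of $D\psi$ lie in $[2^{-n}m,2^nm]$.

*Extension.* The map $\psi$ is isotopic to the inclusion of its domain, in three steps. First shrink the cross-section. Then replace $\zeta$ by $s\zeta+(1-s)(t/M,0)$, using unit normals, and decrease $s$ to zero. These curves are embedded, because their first coordinate has positive derivative when $s<1$. Finally restore the cross-section.

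The isotopy commutes with translation by $e_1$. It keeps each point within $A-1$ of its original position, where $A$ depends only on $n$. By isotopy extension on $(\mathbb R/\mathbb Z)\times\mathbb R^{n-1}$ [14, Ch. 8], it is generated by a smooth time-dependent vector field that is periodic in $z_1$.

Multiply this field by a cutoff that equals one within distance $A$ of $\Gamma$ and zero beyond $2A$. Its time-one map $\psi^\Gamma$ is a diffeomorphism that agrees with $\psi$ within $cM^{-n}$ of $\Gamma$. The displacement and the first two derivatives of $\psi^\Gamma$ and its inverse are bounded independently of $\Gamma$.

*Iteration.* Put $b=m^{1/(1-\alpha)}$. Since $(n-1)/(1-\alpha)>n$, we can fix $M$ so that $2A/b<cM^{-n}$ and $4^n\le b^\varepsilon$. Choose $k$ with $b^{-k-1}<\tau\le b^{-k}$, and set
$$\psi_j(z)=b^{-j}\psi^{b^j\Gamma}(b^jz),\qquad \Psi=\psi_0\circ\dots\circ\psi_k.$$
Let $N_j$ be the closed $2Ab^{-j}$-neighborhood of $\Gamma$. The map $\psi_j$ preserves $N_j$ and fixes its complement. It moves points by at most $Cb^{-j}$ and has $\|D^2\psi_j\|\le Cb^j$. On $N_{j+1}$, the singular values of $D\psi_j$ lie in $[2^{-n}m,2^nm]$. The claims about support and displacement follow, and the derivative bounds are trivial outside $N_0$.

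For $z\in N_0$, let $j\le k$ be the largest index with $z\in N_j$. Then $\delta(z)$ is comparable to $b^{-j}$, and $\Psi=\psi_0\circ\dots\circ\psi_j$ near $z$. Each $\psi_i$ with $i<j$ is evaluated at a point of $N_{i+1}$. So the singular values of $D\Psi(z)$ lie between $C^{-1}2^{-nj}m^j$ and $C2^{nj}m^j$. Since $b>m$, the chain rule also gives
$$\|D^2\Psi(z)\|\le C4^{nj}\sum_{i=0}^jm^i\,b^i\,m^{2(j-i)}\le C'4^{nj}m^jb^j.$$
Finally, $m^j=b^{j(1-\alpha)}$ and $4^{nj}\le\tau^{-\varepsilon}$. ∎

### 5.2. The Exponent in Theorem 3

**Theorem 4.** Let $n\ge2$, $p,q\in[1,\infty]$, and $0\le\kappa<\min\{n,q\}|1/p-1/q|$. Then the ratio
$$\frac{\gamma_p}{\gamma_q(L\gamma_q)^\kappa}$$
is unbounded over the systems (2) with $\gamma_q<\infty$. This remains true if $f$ is required to be smooth and to equal $-x$ near the origin and outside a compact set.

*Proof.* Put $\Delta=|1/p-1/q|$. Choose $\alpha\in(1/n,1]$ with $\alpha\ge1/q$ and $\alpha\kappa<\Delta$. Fix $\varepsilon>0$ and let $\tau\to0$. We write $a\lesssim b$ for $a\le C\tau^{-c\varepsilon}b$, where $C$ is independent of $\tau$, and $c$ is independent of both $\tau$ and $\varepsilon$. In particular, $\log(1/\tau)\lesssim1$.

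*The coordinates.* Let $\Gamma=[s_0,2]e_1$, with $s_0\le0$ to be chosen, and take $\Psi$ and $\delta$ from Lemma 4. The map $\Pi(s,y)=\mathrm e^s(1,y)$ identifies $\mathbb R^n$ with the half-space $\{\xi_1>0\}$.

Mollify $\delta$ at scale $\tau/2$, transport it by $\Pi$, and extend it by one. The resulting function $\rho$ is smooth and takes values in $[\tau,1]$. It equals $\tau$ on $\Pi(\Gamma)$, is comparable to $\delta\circ\Pi^{-1}$ on the half-space, and satisfies $|\nabla\rho|\le C/|\xi|$.

Fix a smooth function $\chi$ on the unit sphere, with values in $[0,1]$, that vanishes for $\xi_1\ge0$ and equals one near $-e_1$. For a parameter $\Lambda\in[\tau^{\alpha-1/q},\tau^{-1/q}]$, put $\mu(\xi)=\Lambda^{\chi(\xi/|\xi|)}$ and $\lambda=\mu\rho^\alpha$. At every point, at least one of $\mu$ and $\rho$ equals one. Define $X(0)=0$ and
$$X(\xi)=\begin{cases}\Pi\circ\Psi\circ\Pi^{-1}(\xi),&\xi_1>0,\\ \mu(\xi)\xi,&\xi_1\le0,\ \xi\ne0.\end{cases}$$
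This map is a bi-Lipschitz homeomorphism of $\mathbb R^n$ and a smooth diffeomorphism away from the origin. Moreover, $|X(\xi)|$ is comparable to $\mu|\xi|$, and
$$\|DX\|\lesssim\frac\lambda\rho,\qquad\|(DX)^{-1}\|\lesssim\frac\rho\lambda,\qquad\|D^2X\|\lesssim\frac{\lambda}{\rho^2|\xi|}.\tag{6}$$
For $\xi_1>0$, these bounds follow from Lemma 4 and the chain rule, because $\Psi$ acts where $y$ is bounded and changes $s$ by a bounded amount. For $\xi_1\le0$, they follow from $|\log\Lambda|\lesssim1$ and
$$(DX)^{\pm1}=\mu^{\pm1}\big(\mathrm{Id}\pm\xi(\nabla\log\mu)^\intercal\big).$$

*The vector field.* Let $J\xi=(-\xi_2,\xi_1,0,\dots,0)$. Take a smooth function $\omega\ge0$ supported in $(1,2)$ with integral $2\pi$. Put $g(\xi)=-\xi+\omega(\log|\xi|)J\xi$, and define
$$f(X(\xi))=DX(\xi)\,\rho(\xi)g(\xi),\qquad f(0)=0.$$
For small and for large $|\xi|$, we have $\rho g=-\xi$ and $X$ is homogeneous of degree one. Hence $f(x)=-x$ there, and $f$ is smooth. Since $|g|\le C|\xi|$ and $\|D(\rho g)\|\le C$, (6) gives
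$$\|Df\|\le\big(\|D^2X\|\,\rho|g|+\|DX\|\,\|D(\rho g)\|\big)\|(DX)^{-1}\|\lesssim1.$$
Thus $L\lesssim1$.

*The upper bound on $\gamma_q$.* In the coordinates $\xi=X^{-1}(x)$, system (2) reads $\dot\xi=\rho g+v$, where $v=(DX)^{-1}w$. Setting $v=0$ when $\xi=0$, we have almost everywhere
$$\tfrac{d}{dt}|\xi|\le-\rho|\xi|+|v|.$$
For $q=\infty$, this gives $\limsup|\xi|\le\|v/\rho\|_\infty$. For $q<\infty$, Young's inequality gives
$$\tfrac d{dt}|\xi|^q\le-\rho|\xi|^q+\rho^{1-q}|v|^q,\tag{7}$$
so $\|\rho^{1/q}\xi\|_q\le\|\rho^{1/q-1}v\|_q$ when $\xi(0)=0$. The ranges of $\rho$ and $\Lambda$ imply
$$|x|\lesssim\tau^{-1/q}\rho^{1/q}|\xi|,\qquad \rho^{1/q-1}|v|\lesssim\mu^{-1}\rho^{1/q-\alpha}|w|\le\tau^{1/q-\alpha}|w|.\tag{8}$$
Therefore $\gamma_q\lesssim\tau^{-\alpha}$.

*The lower bound on $\gamma_p$.* The unforced orbit from $\xi=\mathrm e^2e_1$ turns once about the origin and crosses the negative axis at a point $\xi_*$. It then reaches $\mathrm e\,e_1$ and follows the positive axis inward.

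If $p<q$, take $s_0=0$ and $\Lambda=\tau^{\alpha-1/q}$. Move $x$ along a segment from the origin to $X(\xi_*)=\Lambda\xi_*$ in unit time, which requires $|w|\lesssim\Lambda$. Then set $w=0$. The trajectory spends time $1/\tau$ between $\xi=\mathrm e\,e_1$ and $\xi=e_1$, where $|x|\gtrsim1$. Hence
$$\gamma_p\gtrsim\tau^{-1/p}/\Lambda=\tau^{-\alpha-\Delta}.$$

If $p>q$, take $s_0=\log\tau$ and $\Lambda=\tau^{-1/q}$. Move $x$ from the origin to $X(\tau e_1)$ in unit time, with $|w|\lesssim\tau$. Next follow $\xi(t)=\tau\mathrm e^{\tau t}e_1$ up to $\mathrm e^2e_1$. On this climb $v=\tau(\xi-g)$, so (6) gives $|w|\lesssim\tau^\alpha|\xi|$. Altogether, $\|w\|_p\lesssim\tau^{\alpha-1/p}$.

Now set $w=0$. The trajectory spends a fixed positive time near $\xi_*$, where $|x|\ge\Lambda$. It then returns to a point of the climb, so for $p=\infty$ the excursion can be repeated forever. Again,
$$\gamma_p\gtrsim\Lambda/\tau^{\alpha-1/p}=\tau^{-\alpha-\Delta}.$$

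In both cases, the ratio in the theorem is $\gtrsim\tau^{\alpha\kappa-\Delta}$. For small $\varepsilon$, it tends to infinity as $\tau\to0$. ∎

### 5.3. The Exponents in Theorems 1 and 2

Take the second construction above with $(p,q)=(\infty,2)$. By (7) and (8), a multiple of $|X^{-1}(x)|^2$ is a storage function as in Theorem 2, with $\gamma\lesssim\tau^{-\alpha}$ and $L\lesssim1$. An input of amplitude $\lesssim\tau^\alpha$ drives the state from the origin to radius $r=\tau^{-1/2}$. Since $\alpha$ can be arbitrarily close to $1/2$, the power of $\gamma$ in Theorem 2 cannot be lowered for $n\ge2$.

The first construction shows that both rates in Theorem 1 are attained up to arbitrarily small powers of $\eta$. The rate $\ell\eta^{-3}$ is matched for every $\nu$ below, and the rate $\eta^{-n-2}$ is approached as $\nu\to n-1$.

**Corollary 1.** Let $n\ge2$, $0\le\nu<n-1$, and $\varepsilon'>0$. There are instances of Theorem 1 with $G=\mathrm{Id}$, $h(x)=x$, and arbitrarily small $\eta$ such that
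$$\max\{L,r,\gamma_{\rm loc},\beta_{\rm loc}\}\le\eta^{-\varepsilon'},\qquad \ell\le\eta^{-\nu-\varepsilon'},$$
and every gain bound on $\mathcal A$, with any bias, satisfies $\gamma^2\ge\eta^{-3-\nu+\varepsilon'}$.

*Proof.* Use the construction with $(p,q)=(2,\infty)$ and $\alpha=1/(1+\nu)$. Then $\Lambda=\tau^\alpha$ and $\tau^\alpha\le\lambda\le\rho^\alpha$. Put $U(x)=|X^{-1}(x)|$, so that $\nabla U^\intercal f=-\rho U$. There is $c_0\in(0,1)$, independent of $\tau$, such that $f(x)=-x$ on $\{U\le4c_0\}$.

By (6), with derivatives now taken in $x$,
$$|f|\lesssim\lambda U,\qquad|\nabla U|\lesssim\frac\rho\lambda,\qquad\|D^2U\|\lesssim\frac{\rho}{\lambda^2U}.$$
The gradients of $\log U$, $\log\rho$, and $\log\lambda$ are $\lesssim1/(\lambda U)$. In particular, $H=\lambda U+\tau^\alpha$ has Lipschitz constant $\lesssim1$.

Let $\theta=\tau^{c'\varepsilon}$, with $c'$ a large constant. Triangulate a cube whose interior contains $\{U\le10\}$ by uniformly shape-regular simplexes of diameter comparable to $\theta H$. Since $\theta H$ has a small Lipschitz constant, such a triangulation comes from barycentrically subdividing a Whitney decomposition into dyadic cubes. Let $W$ interpolate $U$ at the vertices, and take $c_1=9$.

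Every simplex in $\mathcal S$ meets $\{c_0\le U\le9\}$. On such a simplex, $U$, $\rho$, and $\lambda$ vary by factors that tend to one. The standard interpolation estimate gives $|\nabla W_\sigma-\nabla U|\lesssim\theta\rho/\lambda$. For large $c'$ and small $\tau$, it follows that
$$\nabla W_\sigma^\intercal f\le-c_0\rho/2,\qquad |\nabla W_\sigma|\lesssim\rho\tau^{-\alpha}.$$
So $W$ has margin $\eta=\theta\tau^\alpha$, and $\{U\le8\}\subseteq\mathcal A\subseteq\{U\le10\}$. In particular, $r\lesssim1$.

The $\eta/(4L)$-neighborhood of $\mathcal A_0$ lies in $\{U\le4c_0\}$. There $\frac d{dt}|x|^2\le|u|^2-|x|^2$, so we may take $\gamma_{\rm loc}=1$ and $\beta_{\rm loc}\lesssim1$. Integrating over $\{c_0/2\le U\le10\}$ and using (6) gives
$$\ell\lesssim\int\lambda^{1-n}dx\lesssim\int\lambda\rho^{-n}d\xi\le\int\rho^{\alpha-n}d\xi\lesssim\tau^{\alpha-1}.$$

The excursion in the proof of Theorem 4 stays in $\mathcal A$ and tends to the origin. It can be closed with arbitrarily little energy and repeated. Thus $\gamma^2\gtrsim\tau^{-1-2\alpha}$, whatever the bias. Since $1-\alpha=\alpha\nu$ and $1+2\alpha=\alpha(3+\nu)$, taking $\varepsilon$ small completes the proof. ∎

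## 6. Examples

Two examples explain the hypotheses of Theorem 3. First, consider the single-input peak detector
$$\dot x_1=-x_1+u,\qquad\dot x_2=\max\{x_1-x_2,0\}-ax_2,\qquad0<a\le1.$$
Its Lipschitz constant is at most $3$, and $\limsup|x|\le\sqrt2\,\|u\|_\infty$ from every initial state. A unit pulse raises $x_2$ above a positive constant independent of $a$. Afterwards, $x_2$ decays no faster than $\mathrm e^{-at}$, so the $\mathcal L_2$-gain is at least a constant times $a^{-1/2}$. Peak robustness in the actual input direction therefore gives no uniform energy bound. Some further robustness, such as that enforced by the barrier test of [1], is needed.

Second, let $n=1$, and let $f$ equal $-x$ near the origin and outside a compact set while having another zero. The peak gain from $x(0)=0$ is finite. However, a finite-energy input can leave the state at the second equilibrium, so $\gamma_2=\infty$. This is why $\gamma_\infty$ accounts for all initial states.

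## 7. Conclusion

This paper related the two certificates used in small-signal gain analysis. A CPA barrier function with a margin in every direction extends a local gain bound to its invariant set. For globally Lipschitz systems with an additive disturbance and full state output, every $\mathcal L_q$-gain controls every $\mathcal L_p$-gain, and the optimal exponent is $\min\{n,q\}|1/p-1/q|$ for $n\ge2$. The constants have not been optimized, and the lower bounds leave room for improvements smaller than any power. The extremal systems also have large second derivatives, so a uniform Hessian bound might permit smaller exponents.
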